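# Sublinear Multiround Probing for Near-Shortest Paths in Wide Networks with Bounded Independent Disruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a shortest path problem with independent random arc costs, in which a planner may probe a limited number of arcs before choosing a route. Lozano and Borrero (2024) observed on grids that probing a small fraction of the arcs nearly matches full information. We prove such a guarantee for every sufficiently wide network, provided that the probes are made in a constant number of rounds. Let the network have $N$ arcs, and let $r$ be the fewest arcs on a source–sink path. Suppose that costs lie in $[1,\rho]$ and that each possible value of a cost has probability at least $p$. Once $N/r$ exceeds a threshold depending on $\varepsilon$, $p$ and $\rho$, a polynomial-time policy with $O(\varepsilon^{-4})$ rounds probes at most a fraction $(r/N)^{\kappa\varepsilon^2}$ of the arcs, and its expected cost is within a factor $1+\varepsilon$ of the full information value. Here $\kappa>0$ and the implied constant depend only on $p$ and $\rho$. Nothing is assumed about degrees, geometry or cycles. We also prove three lower bounds. With one round, a constant fraction of the arcs can be necessary. With any number of rounds, the exponent cannot in general be raised to $11\varepsilon$. For general combinatorial problems, a constant fraction of the components can be necessary even with unlimited rounds.

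**Keywords:** optimization under uncertainty • value of information • probing • shortest paths • rounds of adaptivity

## 1. Introduction

We study how much must be learned about the costs in a network in order to route almost as well as a planner who knows all of them. The baseline problem is

$$\min\Big\{\sum_{e\in P}c_e : P\text{ is a path from }s\text{ to }t\Big\}. \tag{1}$$

In the model of Lozano and Borrero (2024), a disruption raises the cost of arc $e$ from $c_e$ to $c'_e$, independently across arcs. The planner probes $B$ arcs, learns their status, and selects a path, which may include arcs that were not probed. The excess of the expected cost over that of a fully informed planner is the *price of not having full information*.

Their main empirical finding is that this price is small even for small budgets. On most of their smaller grids, probing 20% of the arcs comes within 3% of full information. Their theoretical bound on the price is a sum over all unprobed components, so it does not account for this behavior. We ask whether the finding is special to grids or holds for shortest paths in general. The answer depends on whether the planner may return for a few more rounds of probes.

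### 1.1. Problem Statement

The network has $N$ arcs, a source $s$ and a sink $t\ne s$. Each arc is one-way or two-way, and a two-way arc has the same cost in both directions. Cycles and parallel arcs are allowed, and isolated nodes are discarded. Let $C_e$ be the random cost of arc $e$ and $C(P)$ the cost of a path $P$. The planner knows the network and the cost distributions. Fix $p\in(0,1/2]$ and $\rho\ge1$.

**Assumption 1.** *The costs $C_e$ are independent and lie in $[1,\rho]$. Each takes finitely many values, and each of these values has probability at least $p$.*

Deterministic arcs are allowed. The routing instances of Lozano and Borrero satisfy the assumption with $p=1/2$ and $\rho=200$. Corollary 1 treats rare disruptions and continuous distributions.

Let $r<\infty$ be the fewest arcs on an $s$–$t$ path, and call $W=N/r$ the *width* of the network. As an illustration, take $r$ pairs of parallel arcs in series, with costs 1 or 2 equally likely. A pair costs $5/4$ on average under full information and $3/2$ if it is not probed. Here $W=2$, and a constant fraction of the arcs must be probed. A general guarantee for a vanishing fraction therefore requires $W\to\infty$.

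### 1.2. Mathematical Formulation

A *$k$-round policy with budget $B$* probes a set of arcs in each of $k$ rounds. Each set may depend on earlier observations and on random choices, and no run makes more than $B$ probes. The policy then selects an $s$–$t$ path $P$. We define

$$\Gamma_B^k=\min_{\text{policies}}\mathbb E[C(P)],\qquad \Gamma_N=\mathbb E\big[\min_P C(P)\big]. \tag{2}$$

We write $k=\infty$ when the number of rounds is unrestricted. Observe that $r\le\Gamma_N\le\Gamma_B^k\le\rho r$.

For $k=1$, an optimal policy selects a path of least conditional expected cost, as the follower does in the bilevel model of Lozano and Borrero. Hence $\Gamma_B^1$ equals their value $\Gamma_B$ whenever the follower has no ties. Their optimistic rule resolves ties by using unprobed costs, which we do not allow.

### 1.3. Statement of Contribution

Our results are as follows.

1. Under Assumption 1, every network whose width is large enough in terms of $\varepsilon$, $p$ and $\rho$ satisfies $\Gamma_B^k\le(1+\varepsilon)\Gamma_N$ with $B=NW^{-\kappa\varepsilon^2}$ and $k=O(\varepsilon^{-4})$ (Theorem 1). The policy runs in polynomial time.
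2. One round is not enough. In some arbitrarily wide networks, every one-round policy that probes less than a certain constant fraction of the arcs pays over 20% more than $\Gamma_N$ (Theorem 2).
3. The saving can be no better than polynomial in $W$. For $p=1/2$ and $\rho=2$, a budget of $NW^{-11\varepsilon}$ can be insufficient with any number of rounds (Theorem 3).
4. The path structure is needed. For general feasible sets, a constant fraction of the components can be necessary with any number of rounds (Theorem 4).

To our knowledge, Theorem 1 is the first sublinear probing bound for near-shortest paths that places no condition on the network other than its width. We do not determine where the best exponent lies between the orders $\varepsilon^2$ and $\varepsilon$.

The proof rests on the following alternative. A node on the optimal path is either reached much more cheaply than usual, or it is not. Nodes of the first kind are rare, so the planner can afford to probe around them. For a node of the second kind, little is lost by postponing the route to it and solving that problem later. This gives a recursion on the number of arcs in the path.

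## 2. Literature Review

Goel et al. (2010), Guha and Munagala (2012), and Gupta et al. (2016) study approximation algorithms and adaptivity gaps for probing problems. Their benchmark is the best policy under the same probing constraints, whereas ours is full information.

Full information is also the benchmark in the literature on stochastic sparsifiers. One round of probes, of size comparable to a bounded number of feasible solutions, is nearly optimal for matchings (Behnezhad et al. 2020, Behnezhad 2026), matroids (Dughmi et al. 2023), and knapsack problems (Dughmi et al. 2025). The last result addresses the project selection application of Lozano and Borrero. Theorem 2 shows that their routing application behaves differently.

The closest work on routing is that of Karntikoon et al. (2024). They multiply arbitrary edge lengths by independent factors in $[1,\rho]$. For undirected graphs of bounded continuous doubling dimension, they estimate the *length* of a shortest path with polylogarithmically many probes. To output a path with that budget, they further assume that only polynomially many paths can be shortest, and they show that linearly many probes can be needed in general. We restrict the range of the costs but need neither structural assumption. Like them, we substitute simulated costs for some unprobed ones.

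Search with few queries has also been analyzed on trees (Karp and Pearl 1983, Pemantle 2009), and bidirectional search on random graphs and expanders (Luby and Ragde 1989, Alon et al. 2024). These analyses use the structure of the graph. Lazy search (Dellin and Srinivasa 2016, Haghtalab et al. 2018) applies to all graphs but seeks a certified exact optimum.

We borrow several techniques. Lemma 1 is a standard midpoint argument from first-passage percolation (compare Alexander 1993). Lemma 2 adapts the decision list compression proof of Lovett et al. (2020). Lemma 5 combines the transportation inequality of Marton (1996) with the idea that hypercontractivity makes the optimizers of slightly perturbed instances nearly disjoint (Chatterjee 2014, building on Benjamini et al. 2003).

## 3. Solution Approach

Let $d_h(u,v)$ be the least cost of a $u$–$v$ path with at most $h$ arcs, and let $\mu_h(u,v)=\mathbb E[d_h(u,v)]$. Both are infinite if there is no such path. When they are finite, we call $(u,v)$ an *$h$-gap*. This section shows how to close a short gap and how to replace a longer one by two $(h/2)$-gaps. Assumption 1 is in force, and constants in $O(\cdot)$ depend only on $p$ and $\rho$.

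### 3.1. Probabilistic Tools

We use two known results.

**Fact 1** (Marton 1996; see Boucheron et al. 2013, chapter 8). *Let $\pi$ be a product distribution, and let $\nu$ have relative entropy $D<\infty$ with respect to $\pi$. There is a coupling of $X\sim\pi$ and $Y\sim\nu$ such that*

$$\sum_e\mathbb E\big[\Pr(X_e\ne Y_e\mid X)^2\big]\le2D.$$

*There is also a coupling for which this holds with conditioning on $Y$.*

Call a function $F$ of the costs *$h$-local* if it is a minimum of finitely many functions, each of which depends on at most $h$ arcs and changes by at most $\rho$ when one cost changes. For example, $d_h(u,v)$ is $h$-local. Evaluate the function that is minimal at $X$ also at $Y$, and vice versa. Fact 1 and the Cauchy–Schwarz inequality then give $|\mathbb E_\nu F-\mathbb E_\pi F|\le\rho\sqrt{2hD}$. By the variational formula for relative entropy, $\mathbb E e^{\theta(F-\mathbb EF)}\le e^{\theta^2\rho^2h/2}$ for all real $\theta$. Consequently, for $x\ge0$,

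$$\Pr\big(\pm(F-\mathbb EF)\ge x\big)\le e^{-x^2/(2\rho^2h)},\qquad \mathbb E|F-\mathbb EF|\le\rho\sqrt h, \tag{3}$$

and any $h$-local functions $F_1,\dots,F_n$ satisfy

$$\mathbb E\max_j(\mathbb EF_j-F_j)\le\rho\sqrt{2h\ln n}. \tag{4}$$

Let $C^\delta$ be obtained from $C$ by resampling each cost independently with probability $\delta$.

**Fact 2** (Hypercontractivity; see Diaconis and Saloff-Coste 1996). *There is $\gamma=\gamma(p)\in(0,1]$ such that every set $\mathcal A$ of cost vectors and every $\delta\in[0,1]$ satisfy*

$$\Pr(C\in\mathcal A,\ C^\delta\in\mathcal A)\le\Pr(C\in\mathcal A)^{1+\gamma\delta}. \tag{5}$$

Two copies of $C^\delta$ that are independent given $C$ have the joint law of $(C,C^{2\delta-\delta^2})$. Therefore, (5) implies

$$\mathbb E\big[\Pr(C^\delta\in\mathcal A\mid C)^2\big]\le\Pr(C\in\mathcal A)^{1+\gamma\delta}. \tag{6}$$

### 3.2. Two Limiting Cases

In a network with $n$ nodes, a gap with $h$ much larger than $\ln n$ can be split without probing.

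**Lemma 1.** *Let $(u,v)$ be an $h$-gap, with $h$ even, in a network with $n$ nodes. Then some node $w$ satisfies*

$$\mu_{h/2}(u,w)+\mu_{h/2}(w,v)\le\mu_h(u,v)+2\rho\sqrt{h\ln n}.$$

**Proof.** We have $d_h(u,v)=\min_w\{d_{h/2}(u,w)+d_{h/2}(w,v)\}$. Apply (4) to the finite functions $d_{h/2}(u,w)$, and separately to the finite functions $d_{h/2}(w,v)$. □

A short gap can be closed in one round by sampling. This step resembles the full information heuristic of Lozano and Borrero.

**Lemma 2.** *Let $(u,v)$ be an $\ell$-gap. Draw $M$ independent cost scenarios. In each, find a cheapest $u$–$v$ path with at most $\ell$ arcs, breaking ties by a fixed order. Probe all these paths and select the cheapest. Its expected cost is at most*

$$\mu_\ell(u,v)+\rho\ell\,(1+1/p)^\ell M^{-\gamma/2}.$$

The proof is in Appendix A. Lemma 2 is affordable when $\ell$ is a small multiple of $\ln n$, whereas Lemma 1 is accurate when $h$ is a large multiple of $\ln n$. The difficulty lies in the range between them.

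### 3.3. Splitting a Gap by Probing

In this subsection, $(s,t)$ denotes an arbitrary $h$-gap, with $h\ge2$ even, in a network with $n$ nodes. Fix $K\ge A_0\ln h$, where $A_0\ge8$ is a sufficiently large constant depending on $\rho$. Define

$$\eta=\rho\sqrt{hK},\qquad f(w)=\mu_{h/2}(s,w),\qquad g(w)=\mu_{h/2}(w,t).$$

Call $w$ *forward lucky* if $f(w)<\infty$ and $d_{h/2}(s,w)\le f(w)-\eta$. Define *backward lucky* in the same way from $d_{h/2}(w,t)$ and $g(w)$. By (3), each of these events has probability at most $e^{-K}$.

For integers $a,b\in[0,\rho h]$, let $S_a=\{w:f(w)\le a\}$ and $T_b=\{w:g(w)\le b\}$. Then $s\in S_a$ and $t\in T_b$. We seek thresholds $a,b$, fixed before any probing, such that a good path crosses from $S_a$ to $T_b$ through lucky nodes.

A *certificate* for $(a,b)$ consists of an $s$–$t$ path $P=(w_0,\dots,w_l)$ with $l\le h$ and indices $i_0\le m\le j_0$, where $m=\min\{l,h/2\}$, such that $w_{i_0}\in S_a$ and $w_{j_0}\in T_b$. Certificates exist, because we can take $i_0=0$ and $j_0=l$. Write $P[i,j]$ for the subpath from $w_i$ to $w_j$. The *defect* of a certificate is the largest of zero and the following numbers:

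$$C(P[0,i])-f(w_i)+2\eta\qquad\text{for } i\le m \text{ with } w_i\notin S_a, \tag{7a}$$

$$C(P[j,l])-g(w_j)+2\eta\qquad\text{for } j\ge m \text{ with } w_j\notin T_b, \tag{7b}$$

$$a+C(P[i_0,j_0])+b-\mu_h(s,t)-4\eta-2. \tag{7c}$$

Let $\Phi_{ab}(C)$ be the least defect of a certificate for $(a,b)$. This function is $h$-local.

**Lemma 3.** *There is a deterministic pair $(a,b)$ such that $\Pr(\Phi_{ab}(C)>\eta)\le1/h$.*

**Proof.** First fix $C$, and let $P$ attain $d_h(s,t)$. Consider the indices $i\le m$ with $f(w_i)\le C(P[0,i])+2\eta$; the index $0$ is one of them. Let $i_0$ maximize $f(w_i)$ among these indices, and put $a=\lceil f(w_{i_0})\rceil\le\rho h$. An index $i\le m$ with $w_i\notin S_a$ is not among them, so every number in (7a) is negative. Choose $j_0$ and $b$ symmetrically. Then

$$a+C(P[i_0,j_0])+b\le C(P)+4\eta+2.$$

Hence $\min_{a,b}\Phi_{ab}\le|d_h(s,t)-\mu_h(s,t)|$ for every $C$.

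There are at most $(\rho h+1)^2$ pairs. By (3), (4) and the choice of $A_0$,

$$\min_{a,b}\mathbb E\Phi_{ab}\le\rho\sqrt h+2\rho\sqrt{h\ln(\rho h+1)}\le\eta/2.$$

For a minimizing pair, (3) gives $\Pr(\Phi_{ab}>\eta)\le e^{-K/8}\le1/h$. □

Fix this pair. Call an arc *near* if it has an endpoint in $S_a\cup T_b$, and *far* otherwise. Let $\lambda=\lfloor K/(2\ln(1/p))\rfloor$. Algorithm 1 simulates the near arcs and probes only far arcs. Line 2 looks ahead across $\lambda$ unprobed arcs, which keeps the number of rounds small.

**Algorithm 1 (Splitting by Probing)**

1. Draw an independent copy of the cost of each near arc. Let the *hybrid* cost $\tilde C_e$ be this copy if $e$ is near, and the actual cost $C_e$ if $e$ is far.
2. Repeat the following for $\lceil h/(\lambda+1)\rceil$ rounds. Give each far arc not yet probed its lowest possible cost, and give every other arc its hybrid cost. Call $w$ *promising* if, under these costs, there is an $s$–$w$ path of cost at most $f(w)-\eta$ or a $w$–$t$ path of cost at most $g(w)-\eta$. The path must have at most $h/2$ arcs, at most $\lambda$ of which are unprobed far arcs. Probe all far arcs incident to promising nodes.
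3. Consider the paths from $S_a$ to $T_b$ with at most $h$ arcs in which all arcs other than the first and last are probed far arcs. Single nodes count as paths. Return one of least hybrid cost, denoted by $Q$, with endpoints $U\in S_a$ and $V\in T_b$. If there is none, return any $s$–$t$ path with at most $h$ arcs.

**Lemma 4.** *Algorithm 1 probes each arc with probability at most $4he^{-K/2}$, and*

$$a+\mathbb E[C(Q)]+b\le\mu_h(s,t)+12\eta.$$

**Proof.** The set of near arcs is deterministic, so $\tilde C$ has the law of $C$. Suppose that $w$ is promising in a given round. Given the simulated costs and the observations so far, the unprobed far arcs on its witnessing path all take their lowest costs with probability at least $p^\lambda\ge e^{-K/2}$. In that event, $w$ is forward or backward lucky under $\tilde C$. Thus, $w$ is promising in that round with probability at most $2e^{-K}p^{-\lambda}\le2e^{-K/2}$. Each arc has two endpoints and there are at most $h$ rounds, which proves the first claim.

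Now suppose that $\Phi_{ab}(\tilde C)\le\eta$, and take a certificate attaining it. A far arc of $P[0,m]$ is entered at a node $w_i\notin S_a$, and (7a) gives $\tilde C(P[0,i])\le f(w_i)-\eta$. The costs used in Line 2 do not exceed the hybrid costs. Therefore, each round probes the first $\lambda+1$ unprobed far arcs of $P[0,m]$, or all of them if fewer remain. The same holds for $P[m,l]$, starting from $t$. Hence every far arc of $P$ is probed.

Within $P[i_0,j_0]$, take the last node in $S_a$ and then the first node in $T_b$ at or after it. The subpath between them has no interior node in $S_a\cup T_b$, so Line 3 considers it. The actual and hybrid costs of $Q$ differ on at most two arcs. By (7c),

$$a+C(Q)+b\le\mu_h(s,t)+5\eta+2+2\rho.$$

By Lemma 3, the remaining event has probability at most $1/h$, and on it $a+C(Q)+b\le3\rho h$. The second claim follows because $\eta\ge\rho\ge1$. □

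It remains to connect $s$ to $U$ and $V$ to $t$. Every fixed node of $S_a$ can be reached at expected cost at most $a$. However, $U$ was selected after observing far arcs, and the best routes to $U$ may use those same arcs. The selection could therefore favor nodes that are unusually expensive to reach. It carries up to $\ln n$ units of information, and (4) bounds its effect only by $O(\sqrt{h\ln n})$, which is no better than Lemma 1. The next lemma gains an exponentially small factor.

**Lemma 5.** *Let $U$ be a random node of $S_a$ such that $U$ and the far costs are jointly independent of the near costs. Then, for every $\delta\in(0,1]$,*

$$\mathbb E[d_{h/2}(s,U)]\le a+2\rho\eta+\rho\delta h+\rho\sqrt{2he^{-\gamma\delta K}\ln n}.$$

**Proof.** Fix $u$ with $\Pr(U=u)>0$. Let $\pi$ be the law of the far costs, $\nu_u$ their law given $U=u$, and $D_u$ the relative entropy of $\nu_u$ with respect to $\pi$. Couple $X\sim\pi$ and $Y\sim\nu_u$ as in the first part of Fact 1. Let $Z$ be an independent vector of near costs. Then $(Y,Z)$ has the law of $C$ given $U=u$.

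Using fresh randomness, obtain $X'$ from $X$ by resampling each coordinate with probability $\delta$. Let $P^*$ attain $d_{h/2}(s,u)$ under $(X',Z)$, with ties broken by a fixed order, and let $\tau$ be its cost. Since $(X',Z)$ has the law of $C$, we have $\mathbb E\tau=f(u)\le a$.

Call an arc of $P^*$ *late* if the part of $P^*$ before it costs more than $a-\eta$ under $(X',Z)$. For a far arc $e$, let $\mathcal A_e$ be the event that $e$ lies on $P^*$ and is not late. The cost of $P^*$ under $(Y,Z)$ is at most

$$\tau+\rho\Big(\#\{\text{late arcs}\}+\#\{\text{resampled far arcs on }P^*\}+\sum_{e\text{ far}}\mathbf 1_{\mathcal A_e}\mathbf 1_{\{X_e\ne Y_e\}}\Big). \tag{8}$$

We bound the expectations of the three terms in parentheses.

Each arc costs at least one, so there are at most $(\tau-a+\eta)^+$ late arcs. By (3), the expectation of this number is at most $\eta+\rho\sqrt h\le2\eta$.

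The set of resampled far arcs is independent of $(X',Z)$, and hence of $P^*$. The second term therefore has expectation at most $\delta h$.

For the third term, let $q_e=\Pr(\mathcal A_e)$. If $\mathcal A_e$ occurs, then $P^*$ reaches an endpoint $w$ of $e$ at cost at most $a-\eta$. Because $e$ is far, $f(w)>a$, so $w$ is forward lucky under $(X',Z)$. Thus $q_e\le2e^{-K}$. Also, $\sum_eq_e\le h/2$.

Let $y_e=\Pr(\mathcal A_e\mid X)$. We may generate $Z$ by resampling each coordinate of another independent copy $Z_0$ with probability $\delta$, so that $(X',Z)=(X,Z_0)^\delta$. Jensen's inequality and (6) then give $\mathbb E[y_e^2]\le q_e^{1+\gamma\delta}$, and hence

$$\sum_e\mathbb E[y_e^2]\le\frac h2\,(2e^{-K})^{\gamma\delta}\le he^{-\gamma\delta K}.$$

Given $X$, the event $\mathcal A_e$ is independent of $Y$. By the Cauchy–Schwarz inequality and Fact 1, the third term has expectation

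$$\sum_e\mathbb E\big[y_e\Pr(X_e\ne Y_e\mid X)\big]\le\sqrt{2he^{-\gamma\delta K}D_u}.$$

The expectation of (8) is an upper bound on $\mathbb E[d_{h/2}(s,U)\mid U=u]$. Finally, $\sum_u\Pr(U=u)D_u$ is the mutual information between $U$ and the far costs, which is at most $\ln n$. Averaging over $u$ and using the concavity of the square root completes the proof. □

**Proposition 1.** *Algorithm 1 uses $O(1+h/K)$ rounds and probes each arc with probability at most $4he^{-K/2}$. For every $\delta\in(0,1]$, its output satisfies*

$$\mathbb E\big[d_{h/2}(s,U)+C(Q)+d_{h/2}(V,t)\big]\le\mu_h(s,t)+O\Big(\sqrt{hK}+\delta h+\sqrt{he^{-\gamma\delta K}\ln n}\Big).$$

**Proof.** The bound on rounds follows from the definition of $\lambda$. The nodes $U$ and $V$ are functions of the far costs and the simulated costs, which are jointly independent of the actual near costs. Apply Lemma 5 to $U$, apply it to $V$ in the reversed network, and add the bound of Lemma 4. □

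## 4. Theoretical Bounds on the Probing Budget

We first combine the three operations of Section 3 into a policy (Section 4.1). We then show which features of its guarantee are necessary (Section 4.2).

### 4.1. Upper Bound

A *skeleton of level $h$* is a sequence of fixed arcs and $h$-gaps that leads from $s$ to $t$. Its *value* is the actual cost of its fixed arcs plus the sum of $d_h(u,v)$ over its gaps. The *region* of an $h$-gap $(u,v)$ is the subnetwork induced by the nodes on $u$–$v$ walks with at most $h$ arcs. Restricting to the region does not change $d_h(u,v)$.

Given $\varepsilon\in(0,1)$, set

$$K=\varepsilon^2\ln W,\quad L=\frac{\ln W}{\varepsilon^2},\quad M=\lceil\sqrt W\rceil,\quad \ell=\min\Big\{\Big\lfloor\frac{\gamma\ln W}{8\ln(1+1/p)}\Big\rfloor,\lceil\rho r\rceil\Big\}.$$

We take $W$ large enough that $\ell\ge1$. Let $H$ be the least number of the form $2^j\ell$, with $j\ge0$ an integer, that is at least $\rho r$. Then $r\le H\le2\rho r$. A shortest path has at most $\rho r$ arcs, so $\mu_H(s,t)=\Gamma_N$.

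Algorithm 2 halves the level until it reaches $\ell$. Line 3 prevents many gaps from probing the same part of the network.

**Algorithm 2 (Multiround Probing Policy)**

1. Set $h=H$, and let the skeleton consist of the single gap $(s,t)$.
2. If $h=\ell$, go to Line 6.
3. While some node $w$ lies in the regions of more than $h$ gaps, let $(u,v)$ and $(u',v')$ be the first and last of these gaps. Replace them, and everything between them, by a fixed walk from $u$ through $w$ to $v'$ with at most $2h$ arcs.
4. Condition on all costs observed so far. If $h>L$, split each gap by applying Lemma 1 in its region. Otherwise, run Algorithm 1 in the region of each gap $(u,v)$, and replace the gap by $(u,U)$, $Q$, $(V,v)$. These runs take place in parallel, and each ignores the new observations of the others.
5. Replace $h$ by $h/2$ and return to Line 2.
6. Condition on all costs observed so far, and close all gaps in parallel by Lemma 2. Remove cycles from the resulting walk and return it.

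**Theorem 1.** *There are constants $\kappa,A>0$, depending only on $p$ and $\rho$, with the following property. For every $\varepsilon\in(0,1)$ there is $W_0=W_0(\varepsilon,p,\rho)$ such that every instance that satisfies Assumption 1 and has $W\ge W_0$ obeys*

$$\Gamma_B^k\le(1+\varepsilon)\Gamma_N\qquad\text{for}\quad B=NW^{-\kappa\varepsilon^2},\quad k=\lceil A\varepsilon^{-4}\rceil.$$

*The bound is attained by a randomized polynomial-time policy.*

**Proof.** The notation $o(\cdot)$ refers to $W\to\infty$ with $\varepsilon,p,\rho$ fixed, uniformly over networks. Given the history at the start of a level, probed costs are constants and the other costs are independent with their original laws. Hence Assumption 1 holds conditionally, and Section 3 applies to each gap.

If $H=\ell$, only Line 6 is executed. Otherwise, $\ell$ equals the first term in its definition and has order $\ln W$. There are then $O(1+\ln(1/\varepsilon))$ levels with $\ell<h\le L$, and $K\ge A_0\ln h$ at all of them when $W$ is large.

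*Cost.* The initial skeleton has expected value $\Gamma_N$. We bound the expected increase caused by each line. At level $h$ there are at most $H/h$ gaps.

Each replacement in Line 3 adds at most $2\rho h$ and removes more than $h$ gaps. The increase at level $h$ is thus at most $2\rho H/h$, and the total is $O(H/\ell)=o(H)$.

After Line 3, let $n_1,n_2,\dots$ be the numbers of nodes in the regions. The network has at most $2N$ nodes, so $\sum_in_i\le2hN$. Pad this list with ones until it has $H/h$ entries. Concavity and $H\ge r$ give

$$\sum_i\sqrt{\ln n_i}\le\frac Hh\sqrt{\ln\Big(1+\frac{2h^2N}{H}\Big)}\le\frac Hh\sqrt{\ln(3h^2W)}. \tag{9}$$

In Line 4, measuring the new gaps in the whole network instead of in the region can only lower their value. By Lemma 1 and (9), the levels $h>L$ add at most

$$2\rho H\sum_{i\ge0}\sqrt{\frac{\ln(3\cdot4^iL^2W)}{2^iL}}=O(\varepsilon H).$$

For the other levels, apply Proposition 1 with $\delta=\varepsilon^2$. By (9), level $h$ adds at most

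$$H\cdot O\Big(\sqrt{K/h}+\varepsilon^2+W^{-\gamma\varepsilon^4/2}\sqrt{\ln(3h^2W)/h}\Big).$$

Over the levels $\ell<h\le L$, the first terms sum to $O(\sqrt{K/\ell})=O(\varepsilon)$, the second to $O(\varepsilon)$, and the third to $o(1)$.

By Lemma 2, Line 6 adds at most $\rho H(1+1/p)^\ell M^{-\gamma/2}\le\rho HW^{-\gamma/8}=o(H)$. Removing cycles does not increase the cost. Since $H\le2\rho\Gamma_N$, the returned path has expected cost at most $(1+O(\varepsilon))\Gamma_N$.

*Budget.* At level $h$, each arc belongs to at most $h$ regions. By Proposition 1, the expected number of probes in Line 4 is at most

$$\sum_{\text{levels }h\le L}4h^2Ne^{-K/2}\le8L^2NW^{-\varepsilon^2/2}.$$

Line 6 makes at most $HM\le4\rho NW^{-1/2}$ probes. Both quantities are $o(NW^{-\varepsilon^2/4})$. If a round would take the total above $NW^{-\varepsilon^2/4}$, we stop and return a path with $r$ arcs. By Markov's inequality, this happens with probability $o(1)$, so it adds $o(r)$ to the expected cost.

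*Rounds.* Levels above $L$ use no rounds, and Line 6 uses one. The remaining levels use $\sum_hO(1+h/K)=O(L/K)=O(\varepsilon^{-4})$ rounds.

Dividing $\varepsilon$ by a constant that depends on $p$ and $\rho$ gives the stated bound. Appendix B gives the polynomial-time implementation. □

The condition on probabilities in Assumption 1 can be weakened, at the price of a worse dependence on $\varepsilon$.

**Corollary 1.** *Let $\varepsilon,q\in(0,1)$. Suppose that the costs are independent and lie in $[1,\rho]$, and that each $C_e$ is within $\varepsilon$ of its essential infimum $m_e$ with probability at least $q$. There are $\beta>0$, $k$ and $W_0$, depending only on $\varepsilon,q,\rho$, such that $W\ge W_0$ implies*

$$\Gamma^k_{NW^{-\beta}}\le(1+\varepsilon)\big(1+(\rho+2)\varepsilon\big)\Gamma_N.$$

**Proof.** Let $J=\lceil\rho/\varepsilon\rceil$, and round $C_e$ up to the grid $\{m_e+j\varepsilon:1\le j\le J\}$. Independently with probability $\varepsilon$, replace the result by its maximum with a uniformly random grid point. The new costs dominate the actual ones, lie in $[1,2\rho+1]$, and take each grid value with probability at least $q\varepsilon/J$. Given $C$, the expected increase on each arc is at most $(\rho+2)\varepsilon\le(\rho+2)\varepsilon C_e$. The planner can generate the new cost of an arc upon probing it. Apply Theorem 1 to the new costs. □

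**Remark 1.** Some lower bound on the probability of a low cost is needed. Take $N$ parallel arcs, each of cost 1 with probability $1/N$ and of cost 2 otherwise. Then $\Gamma_N\to1+e^{-1}$, whereas any policy with $o(N)$ probes pays $2-o(1)$.

### 4.2. Lower Bounds

Theorem 2 shows that Theorem 1 has no counterpart in the original two-stage model.

**Theorem 2.** *There are constants $\alpha,p>0$ and acyclic networks of arbitrarily large width, satisfying Assumption 1 with costs in $\{1,2\}$, for which $\Gamma^1_{\alpha N}>\frac65\Gamma_N$.*

**Proof.** Fix a large even integer $d$. For all large $n$, there is a $d$-regular graph on $n$ nodes whose adjacency matrix $G$ has all nontrivial eigenvalues in $[-2\sqrt d,2\sqrt d]$ (Friedman 2008). Let $m=\lceil\ln n\rceil$. Take $m+1$ layers of $n$ nodes, and direct arcs from each layer to the next according to $G$. These arcs cost 1 with probability $q=(\ln d)/d$ and cost 2 otherwise. Join $s$ to the first layer, and the last layer to $t$, by arcs of cost 1. Then $r=m+2$ and $dmn\le N\le2dmn$.

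Following a cheapest outgoing arc at each layer shows that $\Gamma_N\le2+(1+1/d)m$, because $(1-q)^d\le1/d$.

Let $\alpha=d^{-3/2}/2$, and fix a plan with at most $\alpha N\le mn/\sqrt d$ probes. Suppose that it probes $b_i$ arcs in stage $i$, and let $G_i$ be their adjacency matrix. This matrix is dominated entrywise by a submatrix of $G$ with at most $b_i$ rows and $b_i$ columns. Since $\|G-(d/n)\mathbf 1\mathbf 1^\top\|\le2\sqrt d$, we get $\|G_i\|\le2\sqrt d+db_i/n$. The average of these norms is at most $3\sqrt d$.

Let $Y$ be the largest number of probed arcs of cost 1 between layers on any $s$–$t$ path, and put $z=d^{1.4}$. Summing over paths and using the arithmetic–geometric mean inequality, we obtain for large $d$

$$\mathbb E[z^Y]\le\mathbf 1^\top\prod_{i=1}^m\big(G+(z-1)qG_i\big)\mathbf 1\le n\big(d+3zq\sqrt d\big)^m\le n(2d)^m.$$

By Jensen's inequality, $\mathbb EY\le m(1+\ln2d)/(1.4\ln d)\le3m/4$ for large $d$. Given the observations, every path has expected cost at least $(2-q)m-Y$. Hence $\Gamma^1_{\alpha N}\ge(5/4-q)m$, and the result follows for large $d$ and $n$. □

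Adding a small generic constant to the cost of each arc removes all ties and preserves the strict inequality. The same gap therefore occurs for the bilevel value $\Gamma_B$. Next, we bound the saving that any number of rounds can achieve.

**Theorem 3.** *Let $0<\varepsilon\le1/11$. There are networks of arbitrarily large width, with independent costs equal to 1 or 2 with equal probability, for which $\Gamma_B^\infty>(1+\varepsilon)\Gamma_N$ whenever $B\le NW^{-11\varepsilon}$.*

**Proof.** Let $I=\ln(3/2)-(\ln3)/4$, the large deviation rate for a fraction $1/4$ of heads in fair coin tosses. Place $m$ blocks in series, each consisting of $W=\lceil e^{I\ell}\rceil$ parallel paths with $\ell$ arcs. By Cramér's theorem, $\Gamma_N\le(5/4+o(1))m\ell$ as $\ell\to\infty$.

Reveal a whole parallel path when the policy first probes it or selects it. At most $B+m$ paths are revealed. When a path is revealed, its number $Y$ of arcs of cost 2 is binomial and independent of the past, with $\mathbb E[3^{-Y}]=(2/3)^\ell$. The counts $Y_1,\dots,Y_m$ on the selected paths thus satisfy $\sum_j\mathbb E[3^{-Y_j}]\le(B+m)(2/3)^\ell$. By Jensen's inequality and $B/m\le\ell W^{1-11\varepsilon}$,

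$$\frac1m\sum_j\mathbb EY_j\ge\frac{\ell\ln(3/2)-\ln(1+B/m)}{\ln3}\ge\Big(\frac14+\frac{11I\varepsilon}{\ln3}-o(1)\Big)\ell.$$

The policy pays $m\ell+\sum_jY_j$, and $11I/\ln3>5/4$. The result follows for large $\ell$. □

Finally, consider the general model of Lozano and Borrero, in which the $s$–$t$ paths are replaced by an arbitrary family $\mathcal X$ of subsets of $N$ components.

**Theorem 4.** *There are a constant $\alpha>0$ and, for arbitrarily large $r$, families $\mathcal X$ of $r$-element sets on $N=r^3$ components such that $\Gamma^\infty_{\alpha N}>\frac43\Gamma_N$ when the costs are independent and equal to 1 or 2 with equal probability.*

**Proof.** Let $r$ be a multiple of four, and arrange the components in $r$ rows of length $W=r^2$. Form $\mathcal X$ from $3^r$ independent random sets, each containing one uniformly chosen component from every row.

With probability $1-o(1)$, at least 40% of each row has cost 1. Each random set then has cost $r$ with probability at least $0.4^r$, and $3^r\cdot0.4^r\to\infty$. Since every set costs between $r$ and $2r$, Markov's inequality gives $\Gamma_N=r+o(r)$ with probability $1-o(1)$ over $\mathcal X$.

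Let $\alpha=1/(4e\cdot6^4)$, and fix a set $S$ of at most $\alpha N$ components. By the Chernoff bound, a random set has at least $r/4$ components in $S$ with probability at most $(4e\alpha)^{r/4}=6^{-r}$. The probability that at least $2W$ of the random sets do so is at most $(3^r6^{-r})^{2W}=4^{-N}$. By a union bound over $S$, we can fix $\mathcal X$ so that this happens for no $S$ and $\Gamma_N=r+o(r)$.

Let a policy probe one component at a time. Mark a member of $\mathcal X$ as soon as $r/4$ of its components have been probed, and also mark the member finally selected. At most $2W$ members are marked. When a member is first marked, it has at least $3r/4$ unprobed components. Among the first $3r/4$ of these, the number with cost 2 is binomial with mean $3r/8$, independently of the past. The expected minimum of $2W$ such variables is at least $3r/8-O(\sqrt{r\ln W})$, whatever their dependence. Hence the policy pays at least $(11/8-o(1))r$. □

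## 5. Conclusions

For shortest paths with independent costs that satisfy Assumption 1, a vanishing fraction of the arcs suffices to approach full information in every sufficiently wide network. The probes must in general be made in several rounds, but their number does not grow with the network. The guarantee fails for a single round, and it fails for general combinatorial problems.

The result is asymptotic. Our threshold $W_0$ is very large, so the theorem does not predict the percentages observed on small grids. Three questions remain open. The first is whether the best exponent has order $\varepsilon$ or is smaller. The second is whether the number of rounds must grow as $\varepsilon\to0$. The third is whether a similar guarantee holds when nominal costs vary over an unbounded range and only the ratios $c'_e/c_e$ are bounded.

## Appendix A. Proof of Lemma 2

We follow the encoding and stability argument of Lovett et al. (2020). Let $P(C)$ be the cheapest $u$–$v$ path with at most $\ell$ arcs, with ties broken by the fixed order, and let $\pi_P=\Pr(P(C)=P)$. Form a *restriction* $\sigma$ by hiding each cost independently with probability $1/2$ and displaying it otherwise. Call $P$ *possible* for $\sigma$ if $P(C)=P$ for some completion $C$ of $\sigma$.

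Given such a pair $(\sigma,P)$, form $\sigma'$ by displaying the hidden arcs of $P$ at their lowest costs. Lowering costs on $P$ and raising costs off $P$ preserves the equality $P(C)=P$. Hence $P$ is recovered from $\sigma'$ by giving all remaining hidden arcs their highest costs. The pair is therefore determined by $\sigma'$ and by the subset of the arcs of $P$ that were hidden in $\sigma$. If this subset has $j$ arcs, then $\Pr(\sigma)\le p^{-j}\Pr(\sigma')$. Summing gives

$$\sum_P\Pr(P\text{ is possible})\le\sum_j\binom\ell jp^{-j}=(1+1/p)^\ell.$$

Two independent completions of $\sigma$ have the joint law of $(C,C^{1/2})$. By the Cauchy–Schwarz inequality and (5),

$$\pi_P^2\le\Pr(P\text{ is possible})\,\mathbb E\big[\Pr(P(C)=P\mid\sigma)^2\big]\le\Pr(P\text{ is possible})\,\pi_P^{1+\gamma/2}.$$

Thus $\sum_P\pi_P^{1-\gamma/2}\le(1+1/p)^\ell$. Since $e^{-x}\le x^{-\gamma/2}$ for $x>0$, the actual optimal path is missing from the $M$ samples with probability

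$$\sum_P\pi_P(1-\pi_P)^M\le M^{-\gamma/2}\sum_P\pi_P^{1-\gamma/2}\le M^{-\gamma/2}(1+1/p)^\ell.$$

The loss is at most $\rho\ell$ in that event and zero otherwise. □

## Appendix B. Polynomial-Time Implementation

Regions are found by breadth-first search. The paths required in Algorithms 1 and 2 are found by dynamic programming over the node, the number of arcs, and the number of unprobed far arcs, with lexicographic tie-breaking. It remains to compute the expectations and the pair $(a,b)$.

All finite quantities to be averaged are $O(N)$. By Hoeffding's inequality, polynomially many simulated scenarios estimate all required expectations to within $1/2$, except with probability $1/N$. Simulation uses no probes. The exceptional event adds $o(r)$ to the expected cost if we replace any returned path with more than $\rho r$ arcs by one with $r$ arcs, which never increases the cost.

Subtract $1/2$ from the estimates of $f$ and $g$ and truncate at zero, so that they are underestimates by at most one. Use these values throughout Section 3.3. The bounds on the probability of luck remain valid, as do Lemmas 3 and 4. The bounds in Lemmas 1 and 5 increase by $O(1)$.

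To choose $(a,b)$, simulate Algorithm 1 for each of the at most $(\rho h+1)^2$ pairs, and select the pair with the least estimated value of $a+\mathbb E[C(Q)]+b$. This loses at most one relative to the pair of Lemma 3. The bound on probes in Lemma 4, and Lemma 5, hold for every pair. The total additional loss is $O(1)$ per split and hence $o(H)$.
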